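# Laplace-Transform Propagation Is the Only Way to Make Message Passing Continuous Across Graph Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koke et al. (2026) found that standard graph neural networks are discontinuous under changes of graph resolution, and that propagating with Laplace transforms of the heat kernel restores continuity. We prove the converse. Every scale-continuous linear message-passing rule with non-negative coefficients is exactly a Laplace transform of the heat kernel, plus a multiple of the global mean. The scale-continuous nonlinear message-passing models, of any depth and with any aggregation, are exactly the limits of Laplace-transform networks. More precisely, the distance from a message-passing model to these networks equals its largest discontinuity, up to a factor of two. We also treat weaker and stronger models. A scale-continuous graph-level model of bounded depth and any fixed Weisfeiler–Leman order can depend only on the mean input feature. With filtered white noise as additional input, one propagation step suffices to approximate every scale-continuous graph-level function.

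## 1 Introduction

A molecule, a social network or a surface can be described by graphs of very different sizes. A graph neural network (GNN) that is meant to learn about the object should return nearly the same output on all of them.

Koke et al. (2026) formalized this requirement as continuity under convergence of heat kernels. They showed that widely used architectures violate it. They also showed that it holds for networks that propagate with matrices $\int_0^\infty e^{-tL}\hat\psi(dt)$, where $L$ is the node-weighted Laplacian.

This remedy is restrictive. With constant input features, such a network returns the same value on every graph, whereas ordinary message passing distinguishes almost all graphs. One might therefore hope that a better normalization, attention mechanism or iteration scheme would achieve continuity at a lower price.

We show that no such scheme exists. Our **contributions** are:

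- We prove that **discontinuity is unavoidable at small depth**, for message passing and for every fixed higher order (Theorem 3.1).
- We identify a **hidden symmetry**: a continuous message-passing model is invariant under every lumping of the heat flow (Lemma 4.1).
- We **derive Laplace-transform propagation** from linearity, positivity and continuity (Theorem 5.1).
- We **characterize all scale-continuous message-passing models**, and extend the characterization to approximately continuous ones (Theorem 6.1).
- We show that **filtered noise reaches all remaining** scale-continuous graph-level functions (Theorem 7.1).

Appendix A discusses earlier work. The other appendices contain the proofs.

## 2 Graphs, Resolutions and Graph Learning

### 2.1 Graphs and their Convergence

A graph $G$ has a finite node set $V$, node weights $\mu_v>0$ and symmetric edge weights $A_{vu}\ge0$. Coarse-graining preserves the total node weight, so we normalize $\sum_v\mu_v=1$. With the rates $q_{vu}=A_{vu}/\mu_v$, the Laplacian and the global mean are
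$$(Lf)_v=\sum_{u\ne v}q_{vu}(f_v-f_u),\qquad (Ef)_v=\sum_u\mu_uf_u .$$
Inner products and norms are weighted by $\mu$. Graphs carry features $X:V\to[-1,1]^d$, with $d$ fixed.

**Comparing resolutions.** A *layout* of $G$ on a standard probability space $(\Omega,\mathbb P)$ is a measurable map $p:\Omega\to V$ with $\mathbb P(p=v)=\mu_v$. Put $J^\uparrow f=f\circ p$. Its adjoint $J^\downarrow$ averages over the cells of $p$. We identify a signal $f$ with $J^\uparrow f\in L^2(\Omega)$ and write
$$H_G=J^\uparrow e^{-L}J^\downarrow,\qquad \operatorname{dist}(G,G')=\|H_G-H_{G'}\|+\|H_GX-H_{G'}X'\|.$$
A sequence of graphs laid out on one space *converges* if it is Cauchy for this distance. Since $J^\uparrow e^{-tL}J^\downarrow=H_G^t$, the heat kernels then converge in norm for every $t>0$. There are three basic examples.

1. **Perturbation.** On a fixed node set, the weights and features converge to those of a graph $G$. On an atomless space the layouts can be chosen with $\mathbb P(p_n\ne p)\to0$, and then the graphs converge to $G$.
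2. **Contraction.** A fixed set of edges has weight $\omega\to\infty$. The limit contracts the components of this edge set, adding node and edge weights and averaging features (Koke, 2026; Koke et al., 2026).
3. **Refinement.** Finer and finer grids approximate a torus (Koke et al., 2026). Here the limit is not a finite graph.

A family $\mathcal K$ of graphs is *precompact* if every sequence in it has a subsequence that converges for suitable layouts. For example, the graphs with $(e^{-L})_{vv}\le C\mu_v$ for all $v$ form a precompact family (Lemma B.3). This condition bounds neither the number of nodes nor the edge weights.

### 2.2 Models on Graphs

A *model* $F$ assigns to every graph a vector $F(G)\in\mathbb R^V$. It is *graph-level* if this vector is always constant. Define
$$\operatorname{jump}(F)=\sup\ \limsup_{n,m\to\infty}\|F(G_n)-F(G_m)\|_{L^2(\Omega)},$$
where the supremum runs over all convergent sequences. We call $F$ **scale-continuous** if $\operatorname{jump}(F)=0$.

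**Message-passing models.** A *joint stable colouring* of $G$ and $G'$ colours the nodes of both graphs so that:

- each colour occurs equally often in $G$ and in $G'$;
- nodes of equal colour have the same weight, the same features, and the same multiset of pairs (edge weight, colour of neighbour).

We call $F$ a **message-passing model** if, for every joint stable colouring, nodes of equal colour receive equal outputs. In other words, $F$ is bounded by colour refinement (1-WL) with unlimited rounds. This includes GCN, GAT, GIN, ChebNet and PageRank propagation, with or without global readouts. Parameters and depth may depend on the number of nodes.

**Laplace-transform networks.** These are the spectral networks of Koke et al. (2026), followed by a readout. Starting from $X^{(0)}=X$, they apply $K\ge1$ layers and a ReLU multilayer perceptron (MLP) $g$:
$$X^{(k+1)}=\operatorname{ReLU}\Big(\sum_i\psi_i(L)X^{(k)}W_i^{(k)}+B^{(k)}\Big),\qquad \Phi(G)_v=g\Big(X^{(K)}_v,\ \sum_u\mu_uX^{(K)}_u\Big).\tag{1}$$
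Here $\psi_i(\lambda)=\int e^{-t\lambda}\hat\psi_i(dt)$ for finite signed measures $\hat\psi_i$ on $(0,\infty)$, and biases are constant across nodes. In a graph-level network, $g$ ignores its first argument. All these networks are scale-continuous message-passing models (Lemma B.2).

## 3 The Obstruction: Limited Depth

We first show that the failures observed by Koke et al. (2026) cannot be repaired within shallow architectures.

Say that a graph-level model has *order $k$ and depth $R(n)$* if it agrees on any two $n$-node graphs that $R(n)$ rounds of $k$-dimensional Weisfeiler–Leman refinement do not distinguish. The refinement sees all weights and features as labels, and $k=1$ is colour refinement.

**Theorem 3.1.** *Let $F$ be a scale-continuous graph-level model. Suppose that $F$ has order $1$ and depth $o(n)$, or any fixed order and depth $o(\log n)$. Then $F(G)$ depends only on $\sum_v\mu_vX_v$.*

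Both thresholds are sharp. Graph-level networks (1) have depth $O(n)$ at order $1$ and depth $O(\log n)$ at order $2$. The proofs are in Appendix C.

From now on we place no limit on depth.

## 4 The Mechanism: Invariance under Lumping

A *lumping* of $G$ onto $\underline G$ is a map $\pi:V\to\underline V$ such that $\underline\mu_a=\mu(\pi^{-1}a)$ and
$$L(f\circ\pi)=(\underline Lf)\circ\pi\quad\text{for all } f.$$
The latter condition says that $\sum_{u\in\pi^{-1}b}q_{vu}=\underline q_{\pi(v)b}$ whenever $b\ne\pi(v)$.

The fibres of a lumping need not be connected, and $\underline G$ may be far from $G$. For instance, every graph lumps onto a single node. Message passing alone does not force invariance under lumping, and neither does continuity alone. Together they do.

**Lemma 4.1.** *Let $\pi$ be a lumping of $G$ onto $\underline G$ with $X=\underline X\circ\pi$. Lay out $G$ by $p$ on an atomless space, and $\underline G$ by $\pi\circ p$. Then there are sequences $\Gamma_m\to G$ and $\underline\Gamma_m\to\underline G$ such that every message-passing model satisfies*
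$$F(\Gamma_m)=F(\underline\Gamma_m)\quad\text{in } L^2(\Omega).$$
*In particular, if $F$ is also scale-continuous, then $F(G)=F(\underline G)\circ\pi$.*

The proof (Appendix D) replaces each node by a large, well-connected cluster. The degrees inside the clusters disappear in the limit. We can therefore choose them so that colour refinement cannot tell the two refined graphs apart.

## 5 The Linear Case: Deriving the Laplace Transform

A *linear propagation rule* assigns to every graph a matrix $T_G$ that does not depend on the features. It defines the model $F(G)=T_GX$, with $d=1$. We do not assume that $T_G$ is self-adjoint, uniformly bounded, or related to $L$.

**Theorem 5.1.** *A linear propagation rule is a scale-continuous message-passing model if and only if*
$$T_G=\psi(L)+cE\quad\text{for all }G,$$
*where $c\in\mathbb R$ and $\psi:[0,\infty)\to\mathbb R$ is continuous and vanishes at infinity. Such a rule has non-negative entries on all graphs if and only if*
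$$T_G=\int_0^\infty e^{-tL}\,\hat\psi(dt)+cE,$$
*where $c\ge0$ and $\hat\psi$ is a finite positive measure on $(0,\infty)$.*

Thus continuity selects both the operator $L$ and the admissible functions of it. The key step reduces eigenvectors of arbitrary graphs to eigenvectors of two-node graphs.

**Lemma 5.2.** *Let $Lf=\lambda f$, where $\lambda>0$ and $f$ is integer-valued. There are a graph $\tilde G$, a lumping $\pi$ of $\tilde G$ onto $G$, and signals $s_1,\dots,s_{2N}:\tilde V\to\{-1,1\}$ with*
$$\tilde Ls_i=\lambda s_i,\qquad s_1+\dots+s_{2N}=2f\circ\pi .$$

Each $s_i$ is itself a lumping onto a two-node graph. By Lemma 4.1 and linearity, the action of $T$ on two-node graphs then determines $T_Gf$. Appendix E gives the details.

## 6 The Result: All Scale-Continuous Message Passing

We now drop linearity.

**Theorem 6.1.** *Every message-passing model $F$ satisfies*
$$\tfrac12\operatorname{jump}(F)\ \le\ \sup_{\mathcal K}\ \inf_\Phi\ \sup_{G\in\mathcal K}\|F(G)-\Phi(G)\|\ \le\ 2\operatorname{jump}(F),$$
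*where $\mathcal K$ ranges over precompact families and $\Phi$ over Laplace-transform networks. It suffices to use networks with two propagation matrices, $e^{-L}$ and $e^{-\tau L}$ for some $\tau>0$. If $F$ is graph-level, graph-level networks suffice.*

**Corollary 6.2.** *A model is a scale-continuous message-passing model if and only if it is a uniform limit of Laplace-transform networks on every precompact family.*

The proofs are in Appendix F. Restricting to networks (1) therefore loses nothing that continuous message passing could compute. A model that they cannot approximate within $\varepsilon$ on some precompact family has a jump of at least $\varepsilon/2$.

**The message-passing hypothesis is needed.** The second largest eigenvalue of $e^{-L}$, set to $0$ on a single node, is scale-continuous. Networks (1) cannot approximate it when the features are constant.

**Precompactness is needed.** Appendix F also gives a scale-continuous message-passing model that cannot be approximated uniformly over all graphs.

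## 7 Beyond Message Passing: Filtered Noise

*White noise* on $G$ is a vector $\xi$ with independent entries $\xi_v\sim\mathcal N(0,1/\mu_v)$. With this scaling, averaging over clusters produces white noise on the coarse graph. Consider the graph-level models
$$\Psi(G)=\mathbb E\,g\Big(\sum_v\mu_v\,\phi\big((e^{-L}X)_v,\ (\chi_1(L)\xi_1)_v,\dots,(\chi_k(L)\xi_k)_v\big)\Big).\tag{2}$$
The $\xi_i$ are independent white noises, and the filters $\chi_i$ are continuous with compact support in $[0,\infty)$. The vector-valued map $\phi$ is bounded and Lipschitz, and $g$ is continuous.

**Theorem 7.1.** *A graph-level model is scale-continuous if and only if it is a uniform limit of models (2) on every precompact family.*

The proof is in Appendix G.

## 8 Discussion

We have determined what can be computed continuously across resolutions in three regimes. Shallow graph-level models see only the mean feature. Message passing of unlimited depth computes exactly the limits of Laplace-transform networks. Every other scale-continuous graph-level function can be reached by adding filtered noise.

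The results concern undirected graphs. The approximation theorems do not bound the size of the networks, and such bounds are a natural next step.

## A Discussion of Related Work

**Scale continuity (Koke et al., 2026).** The notion of convergence, the architecture and its continuity under coarse-graining come from this work. It proves sufficiency, and we prove necessity.

**Universality of message passing (Azizian and Lelarge, 2021; Böker et al., 2023; Amran et al., 2026).** Message passing has the separating power of colour refinement (Morris et al., 2019; Xu et al., 2019). These three works give approximation theorems for graphs of fixed size, graphons and graphops, respectively. Yao et al. (2026) study universality across sizes in a general framework.

The three message-passing theorems use topologies in which ordinary message passing is continuous, and networks that separate the classes of colour refinement. Neither property holds here. Lemma 4.1 and its extension to limits supply the missing step.

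The laws $\nu$ in Appendix F adapt the iterated degree measures of Grebík and Rocha (2022). The terms used there resemble the real-valued logic of Desharnais et al. (2004).

**Fractional isomorphism (Hladký and Hng, 2023).** They approximate fractionally isomorphic graphons by fractionally isomorphic graphs in cut distance. Proposition F.1 has a similar form. It works in operator norm, allows unbounded rates and operators without kernels, and starts from the weaker relation of Markov lumpability (Kemeny and Snell, 1960).

**Characterizations of filters (Sandryhaila and Moura, 2013).** A matrix that commutes with a shift operator of simple spectrum is a polynomial in it. That result assumes commutation and concerns a single graph. Theorem 5.1 derives commutation and gives one filter for all graphs. The link between positivity and divided differences, used in its last step, goes back to Micchelli and Willoughby (1979).

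**Other ingredients.** Theorem 3.1 adapts the classical locality argument against defining connectivity (Libkin, 2004). Random features are known to give universality at bounded graph size (Abboud et al., 2021; Gonon et al., 2026). The reconstruction in Appendix G parallels the uniqueness theorem of Borgs et al. (2010). Lemma B.3 is a graph analogue of the precompactness theorem of Kasue and Kumura (1994).

## B Limits of Graphs

An *object* on $\Omega$ is a pair $(H,X)$ such that:

- $H$ is a compact positive semidefinite operator on $L^2(\Omega)$;
- for every $t>0$, the operator $H^t$ preserves non-negativity and $H^t1=1$;
- $X:\Omega\to[-1,1]^d$ is measurable.

Each $H^t$ is then a contraction on $L^\infty$ and on $L^2$. Laid-out graphs are objects, and $\operatorname{dist}$ extends to objects by the same formula. We identify objects at distance zero.

If $\sigma:\Omega'\to\Omega$ preserves measure and $Uf=f\circ\sigma$, the *pull-back* of $(H,X)$ is the object $(UHU^*,UX)$. For a graph, this replaces the layout $p$ by $p\circ\sigma$. Pull-back preserves distances between objects and between model outputs.

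**Lemma B.1.** *Every convergent sequence of graphs has a limit object. Every object is such a limit.*

*Proof.* For a convergent sequence, let $H=\lim H_{G_n}$ and let $X$ be a weak limit point of the features. Then $H$ is compact and $H^t=\lim H_{G_n}^t$, so $(H,X)$ is an object. Compactness gives $H_{G_n}X_n\to HX$ along a subsequence. The whole sequence converges because it is Cauchy.

Conversely, fix an object and an increasing sequence of finite partitions that generates the $\sigma$-algebra. Discard null cells. Let $Q_n$ be the corresponding conditional expectations, so that $Q_n\to I$ strongly.

For $\tau>0$, define a graph $G_{n,\tau}$ whose nodes are the cells of the $n$-th partition, weighted by their measures. Its edge weights are $A_{vu}=\langle 1_v,H^\tau1_u\rangle/\tau$ and its features are $Q_nX$. On the range of $Q_n$, its Laplacian is
$$(Q_n-Q_nH^\tau Q_n)/\tau.\tag{3}$$
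With $g_\tau(s)=e^{-(1-s)/\tau}$, we obtain
$$H_{G_{n,\tau}}=g_\tau(Q_nH^\tau Q_n)-e^{-1/\tau}(I-Q_n).$$
Since $H^\tau$ is compact, $Q_nH^\tau Q_n\to H^\tau$ in norm. Hence
$$\limsup_n\|H_{G_{n,\tau}}-H\|\le e^{-1/\tau}+\sup_{0\le s\le1}|g_\tau(s^\tau)-s|.$$
As $\tau\to0$, the monotone functions $g_\tau(s^\tau)$ converge pointwise to $s$, and therefore uniformly. Since also $Q_nX\to X$, a diagonal sequence converges to $(H,X)$. ∎

**Lemma B.2.** *Let $\psi$ be continuous on $[0,\infty)$ and vanish at infinity. Then the rules $\psi(L)+cE$ are scale-continuous message-passing models. So are all networks (1).*

*Proof.* We have $J^\uparrow\psi(L)J^\downarrow=\tilde\psi(H_G)$, where $\tilde\psi(s)=\psi(-\log s)$ and $\tilde\psi(0)=0$. The function $\tilde\psi$ is a uniform limit on $[0,1]$ of polynomials without constant term. Along a convergent sequence, both $\tilde\psi(H_{G_n})$ and $\tilde\psi(H_{G_n})X_n$ therefore converge. So does the mean of $X_n$, which equals the mean of $H_{G_n}X_n$. Continuity of (1) follows layer by layer.

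Given a joint stable colouring, the two Laplacians act on functions of the colour through the same matrix. The same holds for $\psi(L)$, because $\psi$ agrees with a polynomial on the union of the two spectra. Global means and pointwise maps also respect the colouring. ∎

**Lemma B.3.** *For each $C$, the graphs with $(e^{-L})_{vv}\le C\mu_v$ for all $v$ form a precompact family.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $e^{-L}$, with orthonormal eigenvectors $e_i$. Put $u_i=\sqrt{s_i}\,e_i$, and pad this list with zeros. The hypothesis says that $\sum_iu_i^2\le C$ pointwise, so $s_i\le C/i$.

The vector $(X,u_1,u_2,\dots)$ takes values in a fixed compact product space. Along a subsequence, its laws converge. By Skorokhod's theorem these vectors can be realized on one space so that they converge almost surely. An extra uniform variable selects a node with the given vector, which yields layouts. Finally,
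$$\Big\|H_G-\sum_{i\le k}u_i\otimes u_i\Big\|\le C/k,$$
so the subsequence is Cauchy. ∎

## C Proof of Theorem 3.1

Identify $V$ with $\mathbb Z_r$. Attach to each node $i$ two pendant paths, $a_{i,1},\dots,a_{i,h}$ and $b_{i,1},\dots,b_{i,h}$. Form $G^0$ by joining $a_{i,h}$ to $b_{i,h}$ for every $i$. Form $G^1$ by joining $a_{i,h}$ to $b_{i+1,h}$ instead.

New edges have weight $\omega$. New nodes have weight $\eta$ and features $0$. Old node weights are multiplied by $1-2rh\eta$. Both graphs have $n=r(2h+1)$ nodes.

For $\rho\le h/3$, every node has isomorphic labelled balls of radius $\rho$ in $G^0$ and $G^1$. Indeed, around a node of height at most $h/2$, the ball avoids the tips of the paths. Around any other node, it is a path of $2\rho+1$ identically labelled nodes.

Colours after $R$ rounds of colour refinement depend only on balls of radius $R$. For higher orders we use two known facts.

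- Graphs distinguished by $R$ rounds of $k$-dimensional refinement are distinguished by a sentence of counting logic of quantifier rank $R+O(k)$ (Cai et al., 1992).
- Two finite structures satisfy the same such sentences of rank $q$ if some bijection preserves the isomorphism types of balls of radius $3^q$ (Nurmonen, 1996; Libkin, 2004, Chapter 8).

Under either hypothesis, we can therefore fix $h$ so large that $F(G^0)=F(G^1)$ for all $\omega$ and $\eta$.

Let $\omega\to\infty$ and then $\eta\to0$. In $G^0$, the new edges form one cycle through each old node, so the limit is $G$. In $G^1$, they form a single spanning cycle, so the limit is one node with features $\sum_v\mu_vX_v$. By continuity, $F$ agrees on the two limits. ∎

**Sharpness.** Colour refinement stabilizes after $O(n)$ rounds, so Lemma B.2 gives the claim at order $1$. At order $2$, each round can multiply two matrices whose entries are determined by the pair colours. Thus $O(\log n)$ rounds determine the entries of $L^j$ for all $j\le2n$. By interpolation on the two spectra, they determine the entries of each $\psi_i(L)$. A further $O(K)$ rounds determine the output.

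## D Proof of Lemma 4.1

**Reduction to rational weights.** By perturbation and a diagonal argument, it suffices to treat a dense set of lumpings. Adding $\varepsilon\mu_v\mu_u$ to every $A_{vu}$, and likewise in $\underline G$, preserves the lumping. So assume that all edge weights are positive.

Choose a rational probability vector $\mu'$ near $\mu$ and a symmetric rational matrix $B$ near $A$. Let $\alpha_v$ be the share of $\mu'_v$ in the total weight of its fibre. Inside fibres, put $A'=B$. For two distinct fibres, let $r_v$, $c_u$ and $s$ be the row sums, column sums and total of the corresponding block of $B$. On this block put
$$A'_{vu}=B_{vu}-(r_v-s\alpha_v)\alpha_u-\alpha_v(c_u-s\alpha_u).$$
The new row sums are $s\alpha_v$ and the new column sums are $s\alpha_u$. So $\pi$ is a lumping of the new graph, with quotient edge weight $s$.

The correction is continuous in $(\mu',B)$ and vanishes at $(\mu,A)$. Hence $A'$ is positive and close to $A$. We may thus assume that all weights are rational.

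**Construction.** Choose positive integers $\ell$ and $\kappa$ such that all $\ell_v=\ell\mu_v$ are integers at least $5$, and all $k_{vu}=\kappa q_{vu}$ are even integers. Put
$$b_v=\sum_{u\ne v,\ \pi(u)=\pi(v)}k_{vu},\qquad b=\max_vb_v .$$
For large $m$, the graph $\Gamma_m$ has a cluster $C_v$ of $m\ell_v$ nodes for each $v$, all with features $X_v$. Every node has weight $1/(m\ell)$. Every edge has weight $1/(\kappa m\ell)$, and hence rate $1/\kappa$. There are two kinds of edges.

- **Between $C_v$ and $C_u$,** take a simple bipartite graph with degree $k_{vu}$ on $C_v$ and $k_{uv}$ on $C_u$. To obtain it, join node $i\in\{0,\dots,|C_v|-1\}$ to the residues $ik_{vu},\dots,(i+1)k_{vu}-1$ modulo $|C_u|$. The degrees are correct because $|C_v|k_{vu}=|C_u|k_{uv}$.
- **Inside $C_v$,** arrange the nodes cyclically and join those at distance at most $2m+(b-b_v)/2$. For $m>b$, this gives degree $4m+b-b_v$.

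Build $\underline\Gamma_m$ from $\underline G$ in the same way, with the same $\ell$ and $\kappa$, but with cyclic distance $2m+b/2$ in every cluster. Lay out both graphs by splitting the cells of $p$, respectively $\pi\circ p$, into equal parts.

**The outputs agree.** Colour $C_v$ by $\pi(v)$, and colour each cluster of $\underline\Gamma_m$ by its node of $\underline G$. In both graphs, colour $a$ occurs $m\ell\underline\mu_a$ times. A node of colour $a$ has $\kappa\underline q_{aa'}$ neighbours of colour $a'\ne a$, and $4m+b$ neighbours of colour $a$.

This is a joint stable colouring. In both layouts, the point $x\in\Omega$ has colour $\pi(p(x))$. Therefore $F(\Gamma_m)=F(\underline\Gamma_m)$.

**The graphs converge.** The Laplacian of $\Gamma_m$ acts as $L$ on signals that are constant on clusters. It preserves their orthogonal complement, which consists of the signals with mean zero on each cluster.

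Cut $C_v$ into $\ell_v$ consecutive blocks of size $m$. Consecutive blocks are completely joined, so $C_v$ contains the $m$-fold blow-up of a path on $\ell_v$ nodes. On block-constant signals, the combinatorial Laplacian of this blow-up is $m$ times that of the path. On their complement, it is at least $m$.

Hence the Laplacian of $\Gamma_m$ is at least $\gamma m$ on signals with mean zero on each cluster, where $\gamma>0$ is independent of $m$. It follows that $\|H_{\Gamma_m}-H_G\|\le e^{-\gamma m}$. The features coincide on $\Omega$, so $\Gamma_m\to G$. The same argument gives $\underline\Gamma_m\to\underline G$. ∎

## E Linear Propagation Rules

### E.1 Proof of Lemma 5.2

Take $N>\max|f|$ and put $k_v=N+f_v$. The nodes of $\tilde G$ are the pairs $(v,I)$ with $I\subset\{1,\dots,2N\}$ and $|I|=k_v$. Such a node has weight $\mu_v/\binom{2N}{k_v}$. Put $\pi(v,I)=v$. Let $s_i=1$ if $i\in I$, and $s_i=-1$ otherwise. Then $\sum_is_i=2f\circ\pi$.

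We describe the edges by their rates. From $(v,I)$ there are two kinds of moves.

- At rate $q_{vu}$, move to $(u,I')$, where $I'$ is uniform among the sets of size $k_u$ that contain $I$ or are contained in it.
- At a rate $r_v\ge0$, chosen below, keep $v$ and resample $I$ uniformly.

The resulting edge weights are symmetric. A move of the first kind has weight $A_{vu}$ divided by the number of nested pairs of sizes $k_v,k_u$. A move of the second kind has weight $\mu_vr_v/\binom{2N}{k_v}^2$. By construction, $\pi$ is a lumping.

Set
$$\theta_{vu}=\begin{cases}k_u/k_v,&k_u\le k_v,\\(2N-k_u)/(2N-k_v),&k_u>k_v.\end{cases}$$
In the first case, each element of $I$ stays in the set with probability $\theta_{vu}$. In the second, each element outside $I$ stays outside with that probability. In both cases, the value $s_i'$ after the move satisfies
$$\mathbb E s_i'=\frac{f_u}N+\theta_{vu}\Big(s_i-\frac{f_v}N\Big).$$
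Resampling gives $\mathbb Es_i'=f_v/N$. Therefore
$$(\tilde Ls_i)(v,I)=\frac{(Lf)_v}N+\Big(r_v+\sum_{u\ne v}q_{vu}(1-\theta_{vu})\Big)\Big(s_i-\frac{f_v}N\Big).$$
As $N\to\infty$, every $\theta_{vu}$ tends to $1$. For large $N$ we may thus choose
$$r_v=\lambda-\sum_{u\ne v}q_{vu}(1-\theta_{vu})\ge0.$$
This gives $\tilde Ls_i=\lambda s_i$. ∎

### E.2 Proof of Theorem 5.1

Sufficiency follows from Lemma B.2 and the non-negativity of heat kernels.

For necessity, Lemma 4.1 and linearity give
$$T_G(f\circ\pi)=(T_{\underline G}f)\circ\pi\tag{4}$$
for every lumping and every signal $f$. Continuity under perturbation shows that, on a fixed node set, $T_G$ is continuous in the weights.

**One and two nodes.** Lumping onto a single node gives $T_G1=c_01$, with $c_0$ independent of $G$.

For $\lambda\ge0$, let $P_\lambda$ have two nodes of weight $1/2$, joined with edge weight $\lambda/4$. The signal $s=(1,-1)$ has eigenvalue $\lambda$. Swapping the nodes is a lumping, so (4) gives $T_{P_\lambda}s=\psi(\lambda)s$ for a continuous function $\psi$.

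As $\lambda\to\infty$, the graph $P_\lambda$ with features $s$ converges to one node with feature $0$. Hence $\psi(\lambda)\to0$. Put $c=c_0-\psi(0)$.

**Rational eigenvectors.** Let $f$ be a rational eigenvector of $G$ with eigenvalue $\lambda>0$. Rescale it to be integer-valued and apply Lemma 5.2. Each $s_i$ has mean zero, since $\lambda>0$. So $s_i$ defines a lumping of $\tilde G$ onto $P_\lambda$, and (4) gives $T_{\tilde G}s_i=\psi(\lambda)s_i$. Summing over $i$ and using (4) again,
$$2(T_Gf)\circ\pi=T_{\tilde G}\sum_is_i=2\psi(\lambda)\,f\circ\pi .$$
Thus $T_G=\psi(L)+cE$ on every connected graph with a rational eigenbasis.

**Density.** Suppose that all edge weights of $G$ are positive. Let $f_1=1,f_2,\dots,f_n$ be an orthogonal eigenbasis, with eigenvalues $\lambda_i$. Approximate $\mu$ by a rational probability vector $\mu'$, and $f_2,\dots,f_n$ by rational vectors. Gram–Schmidt without normalization gives a nearby rational basis $f_1'=1,f_2',\dots,f_n'$ that is orthogonal for $\mu'$.

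Define $L'f_i'=\lambda_if_i'$. This matrix is self-adjoint for $\mu'$ and annihilates constants. It is close to $L$, so its off-diagonal entries are negative. It is therefore the Laplacian of a connected graph with a rational eigenbasis.

Such graphs are thus dense on every node set. By continuity, $T_G=\psi(L)+cE$ for all $G$.

**Positivity.** Assume now that all entries are non-negative. The off-diagonal entry of $T_{P_0}$ is $c/2$, so $c\ge0$.

Fix distinct $\lambda_0,\dots,\lambda_k>0$. Consider the path on $0,\dots,k+1$ with rate $\lambda_i$ from $i$ to $i+1$, and rate $\varepsilon$ from $i+1$ to $i$. Its node weights satisfy $\mu_{i+1}/\mu_i=\lambda_i/\varepsilon$.

As $\varepsilon\to0$, we have $\mu_k\to0$. The Laplacian tends to the upper bidiagonal matrix with diagonal $(\lambda_0,\dots,\lambda_k,0)$ and superdiagonal $(-\lambda_0,\dots,-\lambda_k)$. This limit has simple spectrum, so the eigenprojections converge. The divided-difference formula for functions of a bidiagonal matrix gives
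$$0\le\lim_{\varepsilon\to0}(T_G)_{0k}=(-1)^k\lambda_0\cdots\lambda_{k-1}\,\psi[\lambda_0,\dots,\lambda_k].$$
Taking equally spaced points, the forward differences satisfy $(-1)^k\Delta_h^k\psi(\lambda)\ge0$ for all $k\ge0$ and $\lambda,h>0$.

By Bernstein's theorem in finite-difference form (Schilling et al., 2012, Chapters 1 and 4), a continuous function on $[0,\infty)$ with this property is the Laplace transform of a finite positive measure on $[0,\infty)$. Since $\psi$ vanishes at infinity, the measure has no atom at $0$. ∎

## F Nonlinear Models

### F.1 Lumpings of Limit Objects

We first extend Lemma 4.1 from graphs to objects.

**Proposition F.1.** *Let $\Omega=S\times[0,1]$, where $S$ is a standard probability space, and let $\Pi$ average over the second coordinate. Let $(H,X)$ be an object with $\Pi H=H\Pi$ and $\Pi HX=HX$. Then:*

1. *The object $(\Pi H,X)$ is a limit of graphs whose layouts depend only on the first coordinate.*
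2. *There are sequences $\Gamma_n\to(H,X)$ and $\underline\Gamma_n\to(\Pi H,X)$ with $F(\Gamma_n)=F(\underline\Gamma_n)$ for every message-passing model $F$.*

*Proof.* Replacing $X$ by $\Pi X$ changes neither object, so assume $X=\Pi X$. Construct $G_{n,\tau}$ as in Lemma B.1, using products of partitions of $S$ and of $[0,1]$. Construct $\underline G_{n,\tau}$ by the same formulas from the partition of $S$ alone.

The projection $\Pi$ commutes with $Q_n$ and $H^\tau$. So the Laplacian of $\underline G_{n,\tau}$ is the restriction of (3) to the range of $Q_n\Pi$. Forgetting the second coordinate is therefore a lumping. It respects the features, and $H_{\underline G_{n,\tau}}=\Pi H_{G_{n,\tau}}$.

Along the diagonal sequence of Lemma B.1, the two graphs converge to $(H,X)$ and $(\Pi H,X)$. This proves the first claim. For the second, apply Lemma 4.1 to each of these lumpings and take a diagonal sequence. ∎

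### F.2 Proof of Theorem 6.1

The members of a convergent sequence form a precompact family, and every network converges along the sequence. The lower bound now follows from the triangle inequality.

For the upper bound, let $j=\operatorname{jump}(F)<\infty$. Fix $\varepsilon>0$ and a precompact family $\mathcal K$.

**Step 1: Terms and their laws.** A *term* is a formal expression built from $1$ and the $d$ components of $HX$, using rational linear combinations, ReLU, and the operation $h\mapsto Hh$. There are countably many terms.

On an object $O$, a term $h$ evaluates to a function $h^O$. By induction:

- $|h^O|\le b_h$ for a constant $b_h$ independent of $O$;
- the map $O\mapsto h^O\in L^2$ is continuous;
- evaluation commutes with pull-back.

Let $S=\prod_h[-b_h,b_h]$, with coordinates $z_h$. Let $\nu^O$ be the law of $Z^O=(h^O)_h$ on this compact metrizable space. It depends weakly continuously on $O$. For a graph, it does not depend on the layout.

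Rational ReLU MLPs in finitely many coordinates are dense in $C(S)$. Each such MLP equals one fixed coordinate $z_h$ almost everywhere, under every $\nu^O$. This has two consequences.

- **(a)** The coordinates $z_h$ are dense in $L^2(\nu^O)$.
- **(b)** On the set of laws $\nu^O$, the means $\int z_h\,d\nu$ generate the weak topology.

**Step 2: One object for each law.** Let $O$ be an object on $\Omega$ with law $\nu$. Let $\Omega_\nu=S\times[0,1]$, with the product of $\nu$ and Lebesgue measure.

Disintegrate $\mathbb P$ over $Z^O$, and realize the conditional laws as functions of a uniform variable (Kallenberg, 2002, Theorem 6.3 and Lemma 3.22). This gives a measure-preserving map $\sigma:\Omega_\nu\to\Omega$ with $Z^O(\sigma(z,s))=z$ almost everywhere.

Let $(H,X)$ be the pull-back of $O$ along $\sigma$. On it, every term $h$ evaluates to $z_h$. In particular,
$$Hz_h=z_{Hh},$$
and the components of $HX$ are coordinates. By (a), $H$ preserves the range of $\Pi$. Being self-adjoint, it commutes with $\Pi$. So Proposition F.1 applies.

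The same identities show that $\Pi H$ and $\Pi HX$ are determined by $\nu$. Hence the object $O_\nu=(\Pi H,X)$ depends only on $\nu$, and not on $O$.

**Step 3: One term for each law.** There is a neighbourhood of $O_\nu$ in which any two graphs laid out on $\Omega_\nu$ have outputs within $j+\varepsilon$. Otherwise, interleaving offending pairs would give a convergent sequence that contradicts the definition of $j$.

By Proposition F.1, this neighbourhood contains a graph $G_\nu$ whose layout depends only on $z$. Thus $F(G_\nu)\in L^2(\nu)$. By (a), choose a term $h_\nu$ with
$$\|F(G_\nu)-z_{h_\nu}\|<\varepsilon.$$
If $F$ is graph-level, choose a constant term.

Now let $G_n\to O$ be any convergent sequence whose limit has law $\nu$. Pull it back to $\Omega_\nu$ as in Step 2, and take $\Gamma_n$ and $\underline\Gamma_n$ from Proposition F.1. Since $F(\Gamma_n)=F(\underline\Gamma_n)$,
$$\begin{aligned}\|F(G_n)-h_\nu^{G_n}\|\le{}&\|F(G_n)-F(\Gamma_n)\|+\|F(\underline\Gamma_n)-F(G_\nu)\|\\&+\|F(G_\nu)-z_{h_\nu}\|+\|z_{h_\nu}-h_\nu^{G_n}\|.\end{aligned}$$
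The sequences $G_n$ and $\Gamma_n$ have the same limit, and $\underline\Gamma_n\to O_\nu$. So the four terms have upper limits at most $j$, $j+\varepsilon$, $\varepsilon$ and $0$. Therefore
$$\limsup_n\|F(G_n)-h_\nu^{G_n}\|\le2j+2\varepsilon.\tag{5}$$

**Step 4: Gluing.** Let $\mathcal P$ be the weak closure of $\{\nu^G:G\in\mathcal K\}$. It is compact. By precompactness of $\mathcal K$, each of its elements is the law of an object.

Every $\nu\in\mathcal P$ has a neighbourhood such that all $G\in\mathcal K$ with law in it satisfy
$$\|F(G)-h_\nu^G\|\le2j+3\varepsilon.$$
Otherwise there would be offending graphs whose laws tend to $\nu$, and a convergent subsequence would contradict (5).

By (b), we may take each neighbourhood to be defined by open conditions on finitely many means. Choose a finite subcover, belonging to $\nu_1,\dots,\nu_k$. Let $M(\nu)$ be the vector of all the means involved. On the compact set $M(\mathcal P)$, choose a continuous partition of unity $\theta_1,\dots,\theta_k$ subordinate to this cover. By convexity of the norm,
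$$\Big\|F(G)-\sum_i\theta_i\big(M(\nu^G)\big)\,h_{\nu_i}^G\Big\|\le2j+3\varepsilon\qquad(G\in\mathcal K).$$
The sum is a continuous function, on a compact set, of finitely many terms and their means. Replace this function by a ReLU MLP $g$, with uniform error at most $\varepsilon$. In the graph-level case, it depends only on the means.

**Step 5: From terms to layers.** Since $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, any finite list of terms is computed by layers as in (1), followed by a linear map. The first layer propagates with $e^{-L}$. Later layers use $e^{-L}$ and the identity. It remains to remove the identity, which is not an allowed propagation matrix.

Every hidden channel $y$ satisfies $\langle y,Ly\rangle\le C$, with $C$ independent of the graph. Indeed, $\langle e^{-L}f,Le^{-L}f\rangle\le\|f\|^2$, and the seminorm $\langle y,Ly\rangle^{1/2}$ does not increase under ReLU or the addition of constants. Using $(1-e^{-x})^2\le x$, we get
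$$\|y-e^{-\tau L}y\|^2\le\tau\langle y,Ly\rangle\le C\tau.$$
All layers, and $g$, are Lipschitz uniformly over graphs. So replacing each identity by $e^{-\tau L}$ changes the output by $O(\sqrt\tau)$, uniformly over graphs. For small $\tau$, we obtain a network (1) with error at most $2j+5\varepsilon$ on $\mathcal K$. ∎

### F.3 Proof of Corollary 6.2

The upper bound in Theorem 6.1 gives one direction. Conversely, any two graphs form a precompact family, so the message-passing property passes from networks to their limits. The lower bound then gives $\operatorname{jump}(F)=0$. ∎

### F.4 Necessity of Precompactness

For $d=1$, let
$$F(G)=\big\|e^{-L}\operatorname{diag}\big((e^{-L}X)_+\big)\,e^{-L}\big\|.$$
Along a convergent sequence, the outer factors converge in norm to a compact operator and the middle factor converges strongly. So $F$ is scale-continuous.

The matrix is self-adjoint, has non-negative entries, and preserves functions of a stable colouring. Averaging a non-negative top eigenvector over the colour classes shows that the norm is attained on such functions. So $F$ is a message-passing model.

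Take two isolated nodes with weights $\delta$ and $1-\delta$. Then $F=1$ for the features $(1,0)$, and $F=0$ for the features $(0,0)$. The two outputs of any fixed network differ by $O(\sqrt\delta)$. Hence no network has error below $1/2$ uniformly over all graphs.

## G Proof of Theorem 7.1

**Continuity.** For a filter $\chi$, put $\tilde\chi(s)=\chi(-\log s)$. This function vanishes near $0$, so $\tilde\chi(H)$ has finite rank on every object. Let $\xi$ be an isonormal Gaussian process on $L^2(\Omega)$, and set
$$\tilde\chi(H)\xi=\sum_i\tilde\chi(s_i)\,\xi(e_i)\,e_i,$$
where $(s_i,e_i)$ are the eigenpairs of $H$. This extends (2) to objects.

If $H_n\to H$, then $\tilde\chi(H_n)\to\tilde\chi(H)$ in norm. The ranks stay bounded, by Weyl's inequality. Hence
$$\mathbb E\|\tilde\chi(H_n)\xi-\tilde\chi(H)\xi\|^2=\|\tilde\chi(H_n)-\tilde\chi(H)\|_{\rm HS}^2\to0.$$
So each model (2) is continuous on objects. Applying uniform approximation to the members of a convergent sequence proves the "if" direction.

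Now let $F$ be graph-level and scale-continuous. By Lemma B.1 it extends to objects, and the extension is invariant under pull-back.

**Separation.** For $j\ge2$, let $\chi_j(\lambda)=(e^{-\lambda}-1/j)_+^{1/2}$. On an object, form the channels $\zeta_{j,a}=\tilde\chi_j(H)\xi_{j,a}$, for $a\ge1$, from independent noises. Given the noises, let $\nu$ be the law under $\mathbb P$ of
$$Z=\big(HX,(\zeta_{j,a})_{j,a}\big).$$
This is a random probability measure on a countable product of real lines.

Choose a countable family of bounded Lipschitz functions, each depending on finitely many coordinates, whose integrals determine such measures. The joint moments of these integrals are models $\Psi_1,\Psi_2,\dots$ of the form (2). They determine the distribution of $\nu$.

Suppose that two objects $(H,X)$ and $(H',X')$ agree on all $\Psi_i$. By the gluing lemma, we can couple their noises so that $\nu=\nu'$ almost surely. Define
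$$k_j(z,z')=\limsup_{m\to\infty}\frac1m\sum_{a\le m}z_{j,a}z'_{j,a}.$$
By the law of large numbers and Fubini's theorem, almost surely $k_j(Z(x),Z(y))$ is the integral kernel of $\tilde\chi_j(H)^2$. The same holds for the second object. Fix an outcome for which all these statements hold.

Let $U$ and $U'$ be composition with $Z$ and $Z'$, and regard $k_j$ as an operator on $L^2(\nu)$. Then
$$\|H-Uk_jU^*\|\le1/j,\qquad\|H'-U'k_jU'^*\|\le1/j.$$
So $k_j$ converges to an operator $\underline H$, with $H=U\underline HU^*$ and $H'=U'\underline HU'^*$.

Since $\underline H^t=U^*H^tU$, the pair $(\underline H,U^*X)$ is an object. Moreover, $\underline HU^*X=U^*HX$ is the first block of coordinates, which $U$ maps to $HX$ and $U'$ maps to $H'X'$. Both given objects are therefore pull-backs of $(\underline H,U^*X)$. Hence $F$ agrees on them.

**Approximation.** Let $\mathcal K$ be precompact. Let $\mathcal C$ be the closure of its image under $G\mapsto(\Psi_i(G))_i$. Each $\Psi_i$ is bounded, so $\mathcal C$ is compact.

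Every point of $\mathcal C$ is the image of a limit object. By separation, $F$ therefore defines a function $\bar F$ on $\mathcal C$. If the images of $G_n\in\mathcal K$ tend to $c$, then precompactness and scale continuity give $F(G_n)\to\bar F(c)$. Since the image of $\mathcal K$ is dense in $\mathcal C$, the function $\bar F$ is continuous.

By the Stone–Weierstrass theorem, $F$ is a uniform limit on $\mathcal K$ of polynomials in the $\Psi_i$. Each such polynomial is again of the form (2), because products can be formed using independent noises. ∎
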